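# Sharp Fixed Design Regret for Deep ReLU Networks of Width at Least Five with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of a single logistic or probit neuron under logarithmic loss depends on the size of its weights in a precisely known way. We determine this dependence for deep networks. Fix a fully connected ReLU architecture with $L\ge2$ layers, $W$ parameters and $N$ hidden neurons, whose input dimension and hidden widths are at least five. Bound the weights by $R$, leave the biases free, and put $D=W-N$. Let the features be i.i.d. with a bounded density on the unit ball that is bounded away from zero on some open set. For a class of links containing the logistic and probit functions, we prove that the average fixed design regret over $T$ rounds is

$$\frac D2\log T+\frac{D-2}{2}\log\min\{R^L,T\}+O(\log\log T),$$

uniformly in $1\le R\le\infty$. For $R=T^\alpha$ the phase transition therefore occurs at $\alpha=1/L$, and the coefficient of $\log T$ then stays at $D-1$. For polynomially bounded $R$, the worst design in the unit ball has the same expansion. The upper bound needs no convexity, and applies to every bounded, Lipschitz, o-minimally definable family followed by an affine output map. The lower bound rests on showing that a decision boundary can have $D-1$ degrees of freedom. This also gives the exact exponent in Cover's function counting problem for these networks.

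## 1 Introduction

When a learner predicts binary labels under logarithmic loss, its minimax regret against a class of experts is the logarithm of the Shtarkov sum of that class (Shtarkov, 1987). A regular model with bounded parameters pays $\frac12\log T$ per parameter (Rissanen, 1996). Large weights raise this price, because they make the experts nearly deterministic and hence easier to tell apart. For a single neuron $p(\langle w,x\rangle)$ with $\|w\|\le R$ and features uniform in a ball of dimension $d\ge3$, Drmota et al. (2025) and Szpankowski (2026) obtained the expansion

$$\frac d2\log T+\frac{d-2}2\log R+O(\log\log T),\tag{1}$$

the latter for $R$ up to $T/\log^{4.5}T$. Their Fourier method uses convexity of the loss and uniqueness of its regularized minimizer. Both are lost once there is a hidden layer. A network also has singular parameters, flat regions and arbitrarily small linear pieces, any of which might dominate its Shtarkov sum. We show that (1) nevertheless extends to deep ReLU networks of width at least five, and we continue it to $R=\infty$.

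We first fix the model. The learner knows the features $x^T=(x_1,\dots,x_T)$, which lie in the unit ball $\mathbb B_d$, and assigns probabilities to the labels $y_t\in\{-1,1\}$ one at a time. Given a link $p$, a real function $f$ defines the expert

$$P_f(y^T)=\prod_{t=1}^Tp\big(y_tf(x_t)\big).$$

A strategy is a distribution $Q$ on label sequences. The fixed design minimax regret of a class $\mathcal F$ is

$$r_T(\mathcal F\mid x^T)=\min_Q\max_{y^T}\log\frac{\sup_{f\in\mathcal F}P_f(y^T)}{Q(y^T)}=\log S(\mathcal F),\qquad S(\mathcal F)=\sum_{y^T}\sup_{f\in\mathcal F}P_f(y^T).\tag{2}$$

Its expectation over random features is denoted by $\bar r_T(\mathcal F)$.

A ReLU network with widths $n_0=d,n_1,\dots,n_{L-1},n_L=1$ computes

$$f_\theta=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_1.$$

Here $A_l:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$ is affine and $\sigma(z)=\max\{z,0\}$ acts coordinatewise. The vector $\theta$ lists the weights (matrix entries) and biases (constant terms). We write

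$$W=\sum_{l=1}^Ln_l(n_{l-1}+1),\qquad N=\sum_{l=1}^{L-1}n_l,\qquad D=W-N.$$

The class $\mathcal F_R$ consists of the networks whose weights lie in $[-R,R]$. The biases are not constrained.

**Summary of contributions.** Throughout, the architecture is fixed and $T$ grows.

1. For ReLU networks whose input dimension and hidden widths are at least five, we find $\bar r_T(\mathcal F_R)$ up to $O(\log\log T)$ for all $1\le R\le\infty$, under mild conditions on the link and the feature density. For $R=T^\alpha$ the coefficient of $\log T$ is
$$\frac D2+\frac{D-2}2\min\{L\alpha,1\}.$$
For example, for widths $(5,5,5,1)$ it rises linearly from $28$ at $\alpha=0$ to $55$ at $\alpha=1/3$, and is constant afterwards.

2. We show that (1) is an upper bound, on every design and for polynomially bounded output scale, for a large family of nonconvex models with an affine output map. The two output parameters together cost $\log T$. Each remaining parameter costs at most $\frac12\log(T\min\{M,T\})$, where $M$ bounds the output scale.

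3. For the same architectures, the expected logarithm of the number of dichotomies of $T$ random points is $(W-N-1)\log T+O(1)$. If ReLU is replaced by softplus, SiLU or GELU, it becomes $(W-1)\log T+O(1)$. For these activations we also find the regret when the hidden parameters lie in a large fixed cube and the output weights are polynomially bounded.

**Related work.** Precise regret with unbounded weights has been studied for linear logits (Drmota et al., 2025, 2026; Szpankowski, 2026). For arbitrary designs, Qian et al. (2024) gave a norm-free bound $O(d\log T)$ for logistic regression. Chardon et al. (2026) bounded its Shtarkov sum by $\sum_{j\le d}\binom Tj$ using hyperplane arrangements, and the first case of our Lemma 8 is a nonlinear version of that bound. General results for Lipschitz classes (Wu et al., 2022) or in terms of sequential entropy (Bilodeau et al., 2020) apply to networks with bounded parameters, but do not identify the coefficient above.

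Under regularity assumptions, Amari (1993) and Amari and Murata (1993) derived learning curves of $1/t$ per parameter for deterministic machines and $1/(2t)$ for stochastic ones. Our formula is a minimax interpolation between these two rates. Singular learning theory (Watanabe, 2009) treats a fixed source and a compact parameter set, where the coefficient is at most half the dimension.

Cover (1965) counted the dichotomies of a single neuron. For networks, Goldberg and Jerrum (1995), Bartlett et al. (2019) and Baldi and Vershynin (2019) bound the VC dimension or the capacity. The number $W-N$ appears in work on identifying a network from its real-valued output (Phuong and Lampert, 2020; Grigsby et al., 2023; Grillo and Montúfar, 2026). We need local identification from the zero set alone. The idea that the bends of a decision boundary reveal the neurons underlies the extraction attack of Carlini et al. (2025).

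## 2 Main result

We make the following assumptions on the link and, for random designs, on the features.

**(H)** The function $p:\mathbb R\to(0,1)$ is $C^2$, with $p'>0$ and $p(u)+p(-u)=1$. For some $c,C>0$ we have $p(-u)\le Ce^{-cu}$ for $u\ge0$, and $|(\log p)'(u)|+|(\log p)''(u)|\le C(1+|u|)$ for all $u$.

**(F)** The features are i.i.d. with a bounded density on $\mathbb B_d$ that is bounded away from zero on some open ball $B_0$.

Both the logistic and the probit link satisfy (H). From now on $T$ is sufficiently large. Positive constants $c,C$ and those in $O(\cdot)$ may depend on the architecture, the link and the feature law. They never depend on $T$, on the bounds $R$ and $M$, or on the design.

Let $\Pi(x^T)$ be the number of distinct vectors $(\mathbf 1\{f_\theta(x_t)>0\})_{t\le T}$ as $\theta$ ranges over $\mathbb R^W$.

**Theorem 1.** *Fix a ReLU architecture with $L\ge2$ and $d,n_1,\dots,n_{L-1}\ge5$, and let $p$ satisfy (H). Put*

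$$\Psi(T,R)=\frac D2\log T+\frac{D-2}2\log\min\{R^L,T\}.$$

*(i) Under (F), uniformly in $1\le R\le\infty$,*

$$\Psi(T,R)-O(1)\le\bar r_T(\mathcal F_R)\le\Psi(T,R)+O(\log\log T).$$

*(ii) For every design in $\mathbb B_d$ and every $1\le R<\infty$,*

$$r_T(\mathcal F_R\mid x^T)\le\Psi(T,R)+\log\log(RT)+O(\log\log T).$$

*Hence, for polynomially bounded $R$, the worst design has regret $\Psi(T,R)+O(\log\log T)$.*

*(iii) We have $\Pi(x^T)=O(T^{D-1})$ for every design in $\mathbb B_d$. Under (F), $\mathbb E\log\Pi(X^T)=(D-1)\log T+O(1)$.*

The subtraction of $N$ reflects the positive homogeneity of ReLU, and it disappears when the activation is smoothed. Below, *definable* means definable in a fixed o-minimal expansion of the real field. For ReLU it suffices to read this as semialgebraic.

Call $\sigma$ a *smooth rectifier* if it is $C^1$ and definable, and if

$$\sigma(z)-\max\{z,0\}\to0,\qquad z\big(\sigma'(z)-\mathbf 1\{z>0\}\big)\to0\qquad(|z|\to\infty).$$

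Softplus, SiLU and GELU are examples. Their definability follows from Wilkie (1999).

**Theorem 2.** *Take an architecture as in Theorem 1 with a smooth rectifier in place of ReLU, and assume (H) and (F). Let $\mathcal F^\sigma_R$ consist of the networks with hidden-layer weights and biases in $[-B,B]$, output weights in $[-R,R]$, and arbitrary output bias. If $B$ is a sufficiently large constant and $R\ge1$ is polynomially bounded in $T$, then*

$$\bar r_T(\mathcal F^\sigma_R)=\frac W2\log T+\frac{W-2}2\log\min\{R,T\}+O(\log\log T).$$

*With all parameters unconstrained, $\mathbb E\log\Pi(X^T)=(W-1)\log T+O(1)$.*

Theorem 2 is proved in Appendix B. Theorem 1 follows from three propositions and a lemma. The first two propositions are not specific to networks.

**Proposition 3.** *Let $q\ge1$. Let $g_\phi(x)$ be a bounded definable function of $(\phi,x)\in[-1,1]^q\times\mathbb B_d$ that is Lipschitz in $\phi$, uniformly in $x$. For $M\ge1$ put*

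$$\mathcal G_M=\{ag_\phi+b:\ 0\le a\le M,\ b\in\mathbb R,\ \phi\in[-1,1]^q\}.$$

*Under (H), every design in $\mathbb B_d$ satisfies*

$$S(\mathcal G_M)\le C(\log T)^{2q+6}\log(MT)\cdot T\,\big(T\min\{M,T\}\big)^{q/2}.$$

For the lower bound, consider any family of continuous functions $f_\theta$ with a Euclidean parameter. We call $x\in B_0$ a *regular zero* at $\theta^0$ if $f$ is $C^1$ in $(\theta,x)$ near $(\theta^0,x)$, with $f_{\theta^0}(x)=0$ and $\nabla_xf_{\theta^0}(x)\ne0$. The *boundary rank* at $\theta^0$ is the dimension of the span of the vectors $\nabla_\theta f_{\theta^0}(x)$ over all regular zeros. It counts the independent ways in which the decision boundary can move.

**Proposition 4.** *Assume (H) and (F). Suppose that the boundary rank at $\theta^0$ is at least $e\ge1$, and fix a neighborhood $\Theta$ of $\theta^0$. Then, uniformly in $1\le M\le T$,*

$$\bar r_T\big(\{af_\theta:\theta\in\Theta,\ M/2\le a\le M\}\big)\ge\frac{e+1}2\log T+\frac{e-1}2\log M-O(1).$$

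*Moreover, $\mathbb E\log\Pi(X^T)\ge e\log T-O(1)$.*

**Proposition 5.** *For the architectures of Theorem 1 and any open ball $B_0$, there is a parameter $\theta^0$ with weights in $(-1,1)$ and boundary rank at least $D-1$.*

**Lemma 6.** *Assume (H) and (F). For every ReLU architecture there is a constant $c_1\ge1$ such that $S(\mathcal F_\infty)\le C\,S(\mathcal F_{T^{c_1}})$ with probability at least $1-1/T$.*

The propositions are proved in Section 3 and the lemma in Appendix A.

*Proof of Theorem 1.* We first show that, on $\mathbb B_d$, the class $\mathcal F_R$ is covered by a bounded number of classes $\mathcal G_M$ with $q=D-2$ and $M=CR^L$.

Go through the hidden layers in order, and suppose that the inputs to layer $l$ are $O(R^{l-1})$. The weighted sum entering a neuron of that layer is then at most some $\beta=O(R^l)$ in absolute value. A bias below $-\beta$ can be replaced by $-\beta$ without effect. A bias above $\beta$ can be replaced by $\beta$, which changes the neuron's output by a constant that we absorb into the next layer's biases. So we may assume that the biases and outputs of hidden layer $l$ are $O(R^l)$.

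Go through the hidden layers again. Divide each neuron's vector of incoming weights and bias by its maximum norm, and multiply its outgoing weights by the same number. If the vector is zero, replace it by any vector of norm one and set the outgoing weights to zero. The function is unchanged, and by induction the divisors in layer $l$ are $O(R^l)$. Finally, write the output weights as $a$ times a vector of maximum norm one, where $0\le a\le CR^L$.

Each of the $N+1$ normalized vectors has a coordinate equal to $\pm1$. Once these coordinates and the output bias are removed, there remain $W-(N+1)-1=D-2$ parameters in $[-1,1]$. The resulting function $g_\phi(x)$ is semialgebraic, bounded and Lipschitz. This gives the covering.

Proposition 3 now yields the inequality in (ii), and the upper bound in (i) for $R\le T$. For $R>T$ we use $\mathcal F_R\subseteq\mathcal F_\infty$, Lemma 6, and (ii) with the bound $T^{c_1}$. The exceptional event contributes at most $\log2$ to the expectation, since $S\le2^T$.

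For $a>0$, the sign of $ag_\phi+b$ depends only on the $D-1$ parameters $(\phi,b/a)$. Hence Lemma 7 below gives the upper bound in (iii).

For the lower bounds, take $\theta^0$ from Proposition 5 and a neighborhood $\Theta$ in which all weights lie in $(-1,1)$. Multiplying every weight by $a^{1/L}$ and the biases of layer $l$ by $a^{l/L}$ turns $f_\theta$ into $af_\theta$. Thus $af_\theta\in\mathcal F_R$ for $0<a\le R^L$. Apply Proposition 4 with $e=D-1$ and $M=\min\{R^L,T\}$. $\square$

The width condition is used only in Proposition 5, and we do not claim that five is the smallest possible value.

## 3 Analysis and preliminary results

Sections 3.1–3.3 prove Proposition 3. We first bound the Shtarkov sum when the output scale and the value at one design point are frozen. We then show that releasing these two quantities costs a factor of $T$, up to logarithms. Sections 3.4 and 3.5 prove the lower bound.

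### 3.1 Counting and clipping

We use the following counting theorem. It goes back to Warren (1968) for polynomial inequalities. For the o-minimal statement see Aschenbrenner et al. (2016).

**Lemma 7.** *Let $Z\subseteq\mathbb R^q\times\mathbb R^r$ be definable. There is a constant $C$ such that, for all $m\ge1$ and $z_1,\dots,z_m\in\mathbb R^r$, the vector $(\mathbf 1\{(\phi,z_j)\in Z\})_{j\le m}$ takes at most $Cm^q$ values as $\phi$ ranges over $\mathbb R^q$.*

Finitely many definable families can be merged into one, so the $m$ sets may come from several fixed families.

Next we flatten the tails of the link. Choose $\Lambda=C\log T\ge2$ with $p(-\Lambda)\le1/(2T)$. Let $\chi$ be an odd $C^2$ function with $0\le\chi'\le1$ and $|\chi''|\le C$ that is the identity on $[-\Lambda,\Lambda]$ and constant on $[2\Lambda,\infty)$. Put $\tilde p=p\circ\chi$, and define $\tilde P_f$ and $\tilde S$ with $\tilde p$ in place of $p$.

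Since $\tilde p(u)+\tilde p(-u)=1$, each $\tilde P_f$ is a probability distribution. We have $\tilde p(u)\ge p(u)$ for $u\le\Lambda$, and $\tilde p(u)\ge1-1/(2T)$ otherwise. Therefore

$$S(\mathcal F)\le2\tilde S(\mathcal F).\tag{3}$$

By (H), the loss $\tilde\ell=-\log\tilde p$ satisfies

$$|\tilde\ell'|+|\tilde\ell''|\le C\Lambda,\qquad\tilde\ell'=0\ \text{ outside }[-2\Lambda,2\Lambda].\tag{4}$$

### 3.2 The inner parameters

For an index $s\le T$, a scale $a>0$ and a value $u\in\mathbb R$, let $\mathcal H_{s,a,u}$ be the class of functions

$$h_\phi(x)=a\big(g_\phi(x)-g_\phi(x_s)\big)+u,\qquad\phi\in[-1,1]^q.$$

**Lemma 8.** *If $A\ge\max\{a,1\}$, then $\tilde S(\mathcal H_{s,a,u})\le C\Lambda^{2q}(T\min\{A,T\})^{q/2}$.*

A uniform grid would need about $A\sqrt T$ points per parameter. To reach $\sqrt{AT}$, we overlay a coarser grid, which controls $\ell_\infty$ distances, with random level sets, which control $\ell_1$ distances. Lemma 7 shows that the overlay has, up to a constant, no more cells than the grid alone.

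*Proof.* For $t\le T$ and $v\in[0,1]$ put

$$E(t,v)=\{\phi:\tilde p(h_\phi(x_t))\ge v\}.$$

As $\tilde p$ is continuous and nondecreasing and $g$ is bounded, this set has the form $\{\phi:g_\phi(x_t)-g_\phi(x_s)\ge\zeta\}$. All such sets belong to one definable family that depends only on $g$.

**A: The case $A\ge T$.** Let $V_1,\dots,V_T$ be independent and uniform on $[0,1]$. Each $\phi$ produces a label sequence by the rule that $y_t=1$ exactly when $\phi\in E(t,V_t)$. This sequence has law $\tilde P_{h_\phi}$. Hence $\sup_\phi\tilde P_{h_\phi}(y^T)$ is at most the probability that some $\phi$ produces $y^T$. Summing over $y^T$ gives the expected number of sequences produced, which is at most $CT^q$ by Lemma 7.

**B: The case $A<T$.** Restrict $\phi$ to a grid $\Phi_0$ of mesh $T^{-3}$. Every value $h_\phi(x_t)$ moves by $O(T^{-2})$, so by (4) the sum $\tilde S$ changes by a bounded factor. Note that $\log|\Phi_0|\le C\Lambda$.

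Let $m=\lceil\Lambda^2\sqrt{AT}\rceil$. Draw $m$ independent uniform pairs $(t_j,V_j)$ from $\{1,\dots,T\}\times[0,1]$. The set $E(t_j,V_j)$ separates $\phi$ from $\phi'$ with probability $\Delta(\phi,\phi')/T$, where

$$\Delta(\phi,\phi')=\sum_{t=1}^T\big|\tilde p(h_\phi(x_t))-\tilde p(h_{\phi'}(x_t))\big|.$$

As in Dudley (1978), a union bound gives a draw that separates every pair in $\Phi_0$ with $\Delta\ge2(T/m)\log|\Phi_0|$. Fix such a draw.

Partition $\Phi_0$ by membership in these $m$ sets and in the halfspaces $\{\phi_i\ge k/m\}$, where $i\le q$ and $k$ is an integer with $|k|\le m$. By Lemma 7 there are at most $Cm^q$ cells. For $\phi,\phi'$ in the same cell, the separation property, the Lipschitz condition and (4) give

$$\Delta(\phi,\phi')\le\frac C\Lambda\sqrt{\frac TA},\qquad
\max_{t,y}\left|\log\frac{\tilde p(yh_\phi(x_t))}{\tilde p(yh_{\phi'}(x_t))}\right|\le\varepsilon:=\frac C\Lambda\sqrt{\frac AT}.\tag{5}$$

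It remains to show that each cell has a bounded Shtarkov sum. Fix $\phi'$ in the cell and draw $Y^T$ from $\tilde P_{h_{\phi'}}$. For $\phi$ in the cell, the ratios

$$Z_t=\frac{\tilde p(Y_th_\phi(x_t))}{\tilde p(Y_th_{\phi'}(x_t))}$$

are independent with mean one, and $\sum_t\mathbb E|Z_t-1|=2\Delta(\phi,\phi')$. Since $\Lambda\varepsilon\le C$, Taylor's formula gives

$$Z_t^\Lambda\le1+\Lambda(Z_t-1)+C\Lambda^2\varepsilon|Z_t-1|.$$

By (5), it follows that $\mathbb E\prod_tZ_t^\Lambda\le\exp(C\Lambda^2\varepsilon\Delta)\le C$. The Shtarkov sum of the cell is therefore

$$\mathbb E\max_\phi\prod_tZ_t\le\Big(\sum_\phi\mathbb E\prod_tZ_t^\Lambda\Big)^{1/\Lambda}\le(C|\Phi_0|)^{1/\Lambda}=O(1).$$

Summing over the cells completes the proof. $\square$

### 3.3 The output map: proof of Proposition 3

Suppose that $k$ design points have moderate logits. The two output parameters must then be resolved to precision about $k^{-1/2}$, which costs a factor $k$. On the other hand, any of these $k$ points can serve as $x_s$, so choosing one costs only $T/k$. We now make this cancellation precise.

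Fix $y^T$ and $f=ag_\phi+b\in\mathcal G_M$. By (4), we may assume $a\ge T^{-2}$ at the cost of a bounded factor in $\tilde P_f(y^T)$. Call an index $t$ *soft* if $|f(x_t)|\le4\Lambda$. If there is no soft index, move $b$ until the first one appears. This does not change $\tilde P_f$.

The number of soft indices thus lies in $[k,2k)$ for a power of two $k\le T$. Put $\rho=1/(2\Lambda^2\sqrt k)\le1/8$, and define

$$\Gamma_k=\Big(\{(1+\rho)^j:j\in\mathbb Z\}\cap[T^{-2}/2,\,2M]\Big)\times\Big(\rho\mathbb Z\cap[-5\Lambda,5\Lambda]\Big).$$

Then $|\Gamma_k|\le Ck\Lambda^5\log(MT)$.

Let $s$ be any soft index and $u=f(x_s)$, so that $f=a(g_\phi-g_\phi(x_s))+u$. Round $(a,u)$ at random to a neighboring point $(a',u')\in\Gamma_k$ with mean $(a,u)$. Let $f'\in\mathcal H_{s,a',u'}$ be the function with the same $\phi$. The difference

$$f'-f=(a'/a-1)(f-u)+(u'-u)$$

has mean zero, and its absolute value at $x_t$ is at most $\rho(|f(x_t)|+5\Lambda)$.

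If $t$ is not soft, this bound is less than $|f(x_t)|/2$, so by (4) the loss at $t$ is unchanged. If $t$ is soft, the bound is at most $9\Lambda\rho$. Taylor's formula then shows that the expected total loss increases by at most

$$2k\cdot C\Lambda\,(9\Lambda\rho)^2=O(1).$$

Hence some rounding satisfies $\tilde P_{f'}(y^T)\ge c\tilde P_f(y^T)$.

This holds for each of at least $k$ indices $s$. Consequently,

$$\sup_{f\in\mathcal G_M}\tilde P_f(y^T)\le\sum_k\frac Ck\sum_{s=1}^T\sum_{(a',u')\in\Gamma_k}\ \sup_{h\in\mathcal H_{s,a',u'}}\tilde P_h(y^T),$$

where $k$ runs over $O(\log T)$ powers of two. Sum over $y^T$, apply Lemma 8 with $A=2M$, and use (3). $\square$

### 3.4 Proof of Proposition 4

Choose regular zeros $\xi_1,\dots,\xi_e$ with linearly independent parameter gradients. Restrict $\theta$ to an affine subspace through $\theta^0$ with coordinates $\psi\in\mathbb R^e$, chosen so that at $\psi=0$ the matrix $(\partial f_\psi(\xi_i)/\partial\psi_j)$ is the identity.

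There are neighborhoods $O_i\subseteq B_0$ of $\xi_i$ and constants $0<\delta\le\eta\le1$ such that the cube $\|\psi\|_\infty\le\delta$ lies in $\Theta$ and, for $\psi,\psi'$ in this cube,

$$\big|f_\psi(x)-f_{\psi'}(x)-(\psi_i-\psi_i')\big|\le\tfrac12\|\psi-\psi'\|_\infty\qquad(x\in O_i),\tag{6}$$

$$\mathbb P\big(X\in O_i,\ f_\psi(X)\in J\big)\ge c|J|\qquad\text{for every interval }J\subseteq[-\eta,\eta].\tag{7}$$

Here (6) follows from continuity of the gradient. For (7), take $O_i$ to be a small thin cylinder with axis along $\nabla_xf_0(\xi_i)$. On each segment parallel to the axis, $f_\psi$ runs from below $-\eta$ to above $\eta$ with bounded derivative. Now use (F).

**Separation of experts.** Let $F=af_\psi$ and $F'=a'f_{\psi'}$, with $a,a'\in[M/2,M]$. Put

$$\mu=|a-a'|/M\le\tfrac12,\qquad\nu=M\|\psi-\psi'\|_\infty,\qquad\omega=\max\{\mu,\nu\}.$$

We claim that

$$\mathbb E\big(p(F(X))-p(F'(X))\big)^2\ge\frac cM\min\{\omega,\omega^2\}.\tag{8}$$

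After exchanging the two experts if necessary, some $i$ has $\psi_i-\psi_i'=\nu/M$. For $x\in O_i$ write $v=Mf_\psi(x)$. Then

$$F-F'=\frac{a-a'}M\,v+a'(f_\psi-f_{\psi'}),$$

and by (6) the last term lies in $[\nu/4,3\nu/2]$. There are three cases.

- If $\nu\ge1$, take $0<v\le\nu/4$. This event has probability at least $c\nu/M$ by (7). On it $F>0$, while (6) gives $F'\le-\nu/8$. This proves (8).
- If $\nu<1$ and $\mu\eta\le6\nu$, take $|v|\le\eta/48$. Then $|F-F'|\ge\nu/8\ge c\omega$.
- If $\nu<1$ and $\mu\eta>6\nu$, take $\eta/2\le v\le\eta$. Then $|F-F'|\ge\mu\eta/4\ge c\omega$.

In the last two cases the event has probability at least $c/M$, and on it both $F$ and $F'$ lie in $[-3,3]$. Since $p'$ is bounded below on that interval, (8) follows.

**From separation to regret.** We use Bhattacharyya affinities, in the spirit of Haussler and Opper (1997). For a list of $n$ experts with Shtarkov sum $S$, put $\mathrm{Aff}(F,F')=\sum_{y^T}\sqrt{P_F(y^T)P_{F'}(y^T)}$. The Cauchy–Schwarz inequality gives

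$$n\le\sum_{y^T}\sqrt{\max_FP_F(y^T)}\,\sum_F\sqrt{P_F(y^T)}\le\Big(S\sum_{F,F'}\mathrm{Aff}(F,F')\Big)^{1/2}.\tag{9}$$

Let $\varepsilon=\sqrt{M/T}\le1$. Take a grid of spacing $M\varepsilon$ in $a$ and $\varepsilon/M$ in each coordinate of $\psi$. Its size satisfies

$$n\ge c\,\varepsilon^{-1}(M/\varepsilon)^e=c\,T^{(e+1)/2}M^{(e-1)/2}.$$

Two grid points that differ by $\mathbf k\in\mathbb Z^{e+1}$ steps have $\omega=\varepsilon\|\mathbf k\|_\infty$. The affinity of two Bernoulli laws with parameters $\pi,\pi'$ is at most $1-(\pi-\pi')^2/2$. Independence of the features and (8) therefore yield

$$\mathbb E\,\mathrm{Aff}(F,F')\le\exp\big(-c\,\varepsilon^{-2}\min\{\omega,\omega^2\}\big)\le\exp(-c\|\mathbf k\|_\infty).$$

The double sum in (9) thus has expectation $O(n)$. By Jensen's inequality, $\mathbb E\log S\ge\log n-O(1)$, which is the first assertion.

For the second, use a grid of spacing $1/T$ in $\psi$. Apply (9) to the point masses at the resulting dichotomies, for which $S\le\Pi$. By (6), with $i$ chosen as above, $f_\psi$ and $f_{\psi'}$ have opposite signs on

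$$O_i\cap\{0<f_\psi\le\|\psi-\psi'\|_\infty/4\}.$$

By (7), grid points $\mathbf k$ steps apart give the same dichotomy with probability at most $\exp(-c\|\mathbf k\|_\infty)$. The same calculation gives $\mathbb E\log\Pi\ge e\log T-O(1)$. $\square$

### 3.5 Proof of Proposition 5

We construct a network whose decision boundary visits the region where all neurons are active, and also the regions where one or two prescribed neurons are switched off. The linear pieces of the boundary in these regions will determine the parameters to first order, up to scalings.

Number the hidden neurons $1,\dots,N$, and let $w_{ji}$ be the weight from $i$ to $j$. For a set $I$ of hidden neurons, let $f^I$ be the affine function of $x$ obtained when the neurons in $I$ output zero and all others pass on their preactivation unchanged. Write $f^0=f^\emptyset$, and let $z_k$ be the preactivation of neuron $k$ in this linear network with $I=\emptyset$.

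Let $\gamma_k$ be the sum, over all paths from $k$ to the output, of the product of the weights on the path. Put $u_k=\gamma_kz_k$. Call $(i,j)$ a *linked pair* if $j\ne i$ lies in the same hidden layer as $i$ or in the next one. In the first case we set $w_{ji}=0$.

Switching off $i$ subtracts $u_i$ from the output and changes the preactivation of $j$ to $z_j-w_{ji}z_i$. So, if $\gamma_i\ne0$,

$$f^{\{i\}}=f^0-u_i,\qquad f^{\{i,j\}}=f^0-\kappa_{ij}u_i-u_j,\qquad\kappa_{ij}=1-\frac{\gamma_jw_{ji}}{\gamma_i}.\tag{10}$$

**Step 1: the network.** We find $\theta^0$ with the following property.

> (P) For every linked pair $(i,j)$, the gradients of $f^0,z_i,z_j$ are linearly independent, and some point $\xi_{ij}\in B_0$ satisfies $f^0=z_i=z_j=0$ and $z_k>0$ for all other $k$.

We use the moment curve, as in the construction of neighborly polytopes (Gale, 1963). Writing $x^{(1)},\dots,x^{(d)}$ for the coordinates of $x$, prescribe

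$$z_k(x)=x^{(1)}+kx^{(2)}+k^2x^{(3)}+k^3x^{(4)}+k^4\big(1+x^{(5)}\big),\qquad f^0(x)=x^{(5)}.$$

Each hidden layer has at least five neurons. By Vandermonde's determinant, its functions $z_k$ and the constants span all affine functions of the first five coordinates. Hence suitable weights and biases realize this prescription layer by layer.

The gradients of $f^0,z_i,z_j$ are linearly independent. Let $\xi_{ij}$ have fifth coordinate zero, and let its first four coordinates be the coefficients of $1,s,s^2,s^3$ in $(s-i)^2(s-j)^2$. Then

$$f^0(\xi_{ij})=0,\qquad z_k(\xi_{ij})=(k-i)^2(k-j)^2.$$

A translation and dilation of the input, absorbed into the first layer, moves all these points into $B_0$. This gives (P).

Property (P) is open in $\theta$, because the three gradients are independent. Each $\gamma_k$ is a nonzero polynomial in $\theta$, so after a small perturbation all $\gamma_k$ are nonzero. Finally, multiply the weights by a small $\lambda>0$ and the biases of layer $l$ by $\lambda^l$. This preserves both properties and puts the weights in $(-1,1)$.

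**Step 2: the pieces of the boundary.** Fix a linked pair and write $z_-=\max\{-z,0\}$. Near $\xi_{ij}$, all neurons of the ReLU network other than $i,j$ are strictly active. The preactivations of $i$ and $j$ are $z_i$ and $z_j+w_{ji}(z_i)_-$, and

$$f_{\theta^0}=f^0+\gamma_i(z_i)_-+\gamma_j\big(z_j+w_{ji}(z_i)_-\big)_-.\tag{11}$$

By (P), we may give $(f^0,z_i,z_j)$ arbitrary small values. Choose $z_i,z_j$ so that the two preactivations have any prescribed strict signs, and then choose $f^0$ so that (11) vanishes.

Thus, for each $I\subseteq\{i,j\}$, there is a zero of $f_{\theta^0}$ at which no preactivation vanishes and the inactive set is $I$. For $(\theta,x)$ nearby we have $f_\theta=f^I$, and $\nabla_xf^I\ne0$ by (10) and (P). Therefore a nonempty relatively open part of the hyperplane $\{f^I=0\}$ consists of regular zeros.

**Step 3: the rank.** Let $\mathcal K\subseteq\mathbb R^W$ be the orthogonal complement of the parameter gradients at the zeros found in Step 2. We must show that $\dim\mathcal K\le N+1$. A dot will denote the derivative in a direction $\dot\theta\in\mathcal K$.

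For every set $I$ of Step 2, the affine function $\dot f^I$ vanishes on an open part of $\{f^I=0\}$. Hence

$$\dot f^I=\lambda_If^I\tag{12}$$

for a scalar $\lambda_I$ that depends linearly on $\dot\theta$. It suffices to show that the $N+1$ linear conditions $\lambda_\emptyset=0$ and $\dot\gamma_1=\dots=\dot\gamma_N=0$ force $\dot\theta=0$. Assume these conditions, so that $\dot f^0=0$.

Let $i,j$ be in the same layer. Then $f^{\{i,j\}}=f^{\{i\}}+f^{\{j\}}-f^0$ for every $\theta$. Differentiating and using (12) gives

$$\lambda_{\{i,j\}}(f^0-u_i-u_j)=\lambda_{\{i\}}(f^0-u_i)+\lambda_{\{j\}}(f^0-u_j).$$

The functions $f^0,u_i,u_j$ are linearly independent. The coefficients of $u_i$ and $u_j$ show that the three scalars are equal, and the coefficient of $f^0$ then shows that they vanish. Every neuron has a partner in its layer, so $\dot u_k=0$ for all $k$. As $\dot\gamma_k=0$ and $\gamma_k\ne0$, we obtain $\dot z_k=0$.

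Now let $j$ be in the hidden layer after that of $i$. By (10) and (12),

$$-\dot\kappa_{ij}u_i=\lambda_{\{i,j\}}(f^0-\kappa_{ij}u_i-u_j).$$

Independence gives $\lambda_{\{i,j\}}=0$ and $\dot\kappa_{ij}=0$. Hence $\dot w_{ji}=0$.

The first-layer parameters are coefficients of the corresponding $z_k$, and the output weights are the numbers $\gamma_k$ of the last hidden layer. Their derivatives therefore vanish. Each remaining hidden bias equals $z_j-\sum_iw_{ji}z_i$. The output bias equals $f^0-\sum_ku_k$, with the sum taken over the last hidden layer. These derivatives vanish as well.

So $\dot\theta=0$, and the boundary rank is at least $W-N-1=D-1$. $\square$

## A Proof of Lemma 6

We use two standard facts.

**Collins' projection theorem** (Basu et al., 2006, Section 5.1). Let $\mathcal P$ be a finite set of polynomials in $(v,w)\in\mathbb R^k\times\mathbb R$. Regard them as polynomials in $w$ and form all their truncations. Let $\mathrm{Elim}(\mathcal P)$ consist of their leading coefficients and of the principal subresultant coefficients of two truncations, or of a truncation and its derivative. Suppose that every member of $\mathrm{Elim}(\mathcal P)$ has constant sign on a connected semialgebraic set $E\subseteq\mathbb R^k$. Then finitely many continuous semialgebraic functions on $E$ divide $E\times\mathbb R$ into graphs and bands, on each of which every member of $\mathcal P$ has constant sign.

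**Small values of polynomials** (a consequence of Carbery and Wright, 2001). Let $Q$ be a polynomial of degree at most $k$ in $n$ variables, with some coefficient of absolute value at least one. Then $\{v\in[-1,1]^n:|Q(v)|\le\varepsilon\}$ has volume at most $C_{k,n}\varepsilon^{1/k}$.

Treat $x_1,\dots,x_T$, the parameter $\theta$ and a further scalar $\rho$ as variables. Let $\mathcal P$ contain $\rho-\|\theta\|_2^2$. For every $t\le T$ and every set $I$ of hidden neurons, add the preactivations at $x_t$ of the linear network $f^I$ of Section 3.5, and the polynomials

$$T^4f^I(x_t)-j,\qquad j\in\mathbb Z,\quad|j|\le T^6.$$

The signs of these polynomials determine the inactive set at each $x_t$, layer by layer. They therefore determine the signs of all the numbers $f_\theta(x_t)-jT^{-4}$.

Apply $\mathrm{Elim}$ to the $W$ coordinates of $\theta$ in turn. Each new polynomial is formed from at most two old ones, and $W$ is fixed. We obtain a set $\mathcal Q$ of $T^{O(1)}$ polynomials in $(x^T,\rho)$. Each has bounded degree, involves a bounded number of the $x_t$, and has integer coefficients of size $T^{O(1)}$.

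The leading coefficient in $\rho$ of a nonzero member of $\mathcal Q$ is a nonzero integer polynomial in the features. The feature density is bounded. By the second fact and a union bound, all these leading coefficients are at least $T^{-C}$ in absolute value with probability at least $1-1/T$.

On this event, Cauchy's bound for the roots of a polynomial gives a constant $c_1\ge1$ such that all members of $\mathcal Q$ have constant sign on

$$E=\{x^T\}\times[T^{2c_1},\infty).$$

Applying the projection theorem $W$ times partitions $E\times\mathbb R^W$ into cells on which $\mathcal P$ has constant signs. Every cell projects onto $E$.

Given any $\theta$, choose $\rho>\max\{\|\theta\|_2^2,T^{2c_1}\}$. The cell containing $(x^T,\rho,\theta)$ also contains a point $(x^T,T^{2c_1},\theta')$. Thus $\|\theta'\|_2<T^{c_1}$, and the values $f_\theta(x_t)$ and $f_{\theta'}(x_t)$ compare in the same way with every threshold $jT^{-4}$.

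Fix $y^T$. If $y_tf_\theta(x_t)<-T^2$ for some $t$, then $P_{f_\theta}(y^T)\le Ce^{-cT^2}$ by (H). Otherwise, for each $t$, either $y_tf_{\theta'}(x_t)>T^2$, or the two values lie in $[-T^2,T^2]$ and differ by at most $T^{-4}$. In both cases the loss at $t$ increases by at most $O(T^{-2})$. Hence

$$P_{f_\theta}(y^T)\le CP_{f_{\theta'}}(y^T)+Ce^{-cT^2}.$$

Take suprema and sum over $y^T$. The additive term contributes $o(1)$, and every Shtarkov sum is at least one. This proves the lemma. $\square$

## B Smooth rectifiers

We prove Theorem 2. Normalizing only the vector of output weights covers $\mathcal F_R^\sigma$ by finitely many classes $\mathcal G_R$ with $q=W-2$. Proposition 3 gives the upper bound on the regret. The same normalization and Lemma 7 give $\Pi=O(T^{W-1})$ without constraints on the parameters.

For the lower bounds we exhibit boundary rank $W-1$. Let $f_{\theta,\boldsymbol\epsilon}$ be the network in which neuron $k$ uses the activation $\epsilon_k\sigma(z/\epsilon_k)$, where $\epsilon_k>0$. This is an ordinary $\sigma$-network with rescaled parameters. The derivative of this activation with respect to $\epsilon_k$ is $\tau(z/\epsilon_k)$, where

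$$\tau(\zeta)=\sigma(\zeta)-\zeta\sigma'(\zeta).$$

The function $\tau$ tends to zero at $\pm\infty$. It is not identically zero, since otherwise $\sigma$ would be linear on each half-line and hence equal to ReLU, which is not $C^1$. Fix $\zeta$ with $\tau(\zeta)\ne0$.

Take $\theta^0$ from Section 3.5, set all $\epsilon_k=\epsilon$, and let $\epsilon\to0$. All preactivations and the output differ from their ReLU counterparts by $O(\epsilon)$, uniformly on $\mathbb B_d$. We select two groups of regular zeros.

**Zeros away from the bends.** Section 3.5 provides regular zeros $\xi_1,\dots,\xi_{D-1}$ of the ReLU network, with independent parameter gradients and no vanishing preactivation. Choose $D-1$ directions in $\theta$ dual to these gradients.

Near these points the smooth network converges to the ReLU network in $C^1$, as a function of $(\theta,x)$. It therefore has regular zeros that converge to the $\xi_i$. At these zeros, the matrix of derivatives in the chosen directions tends to the identity. The derivatives in all $\epsilon_k$ tend to zero.

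**One zero in each bend.** By (P), for each neuron $k$ there is a point of $B_0$ at which $f^0=z_k=0$ and all other preactivations are positive. Take a two-dimensional plane through it on which $(z_k,f^0)$ are coordinates. Near that point, the ReLU map

$$x\mapsto(z_k,f_{\theta^0})=\big(z_k,\ f^0+\gamma_k(z_k)_-\big)$$

is a homeomorphism onto a neighborhood of the origin. The corresponding map for the smooth network differs from it by $O(\epsilon)$. By Brouwer's theorem, the smooth network has a zero converging to that point at which the preactivation of $k$ equals $\epsilon\zeta$.

At this zero the slope of neuron $k$ is $\sigma'(\zeta)$, and all other slopes tend to one. The chain rule gives

$$\nabla_xf\to\nabla f^0+(\sigma'(\zeta)-1)\gamma_k\nabla z_k\ne0,\qquad\frac{\partial f}{\partial\epsilon_j}\to\gamma_k\tau(\zeta)\,\mathbf 1\{j=k\},$$

while $\nabla_\theta f$ stays bounded.

Consider the derivatives at these $D-1+N=W-1$ regular zeros, taken in the chosen directions and in $\epsilon_1,\dots,\epsilon_N$. They form the matrix

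$$\begin{pmatrix}\mathrm{Id}+o(1)&o(1)\\ O(1)&\tau(\zeta)\,\mathrm{diag}(\gamma_k)+o(1)\end{pmatrix},$$

which is invertible for small $\epsilon$. Fix such an $\epsilon<1$.

On a small neighborhood of $(\theta^0,\boldsymbol\epsilon)$, the corresponding $\sigma$-networks have output weights in $(-1,1)$ and hidden parameters bounded by a constant. If $B$ exceeds that constant, then $af_{\theta,\boldsymbol\epsilon}\in\mathcal F_R^\sigma$ for $0<a\le R$. Proposition 4 with $e=W-1$ and $M=\min\{R,T\}$ gives both lower bounds. $\square$
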